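\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\N{\mathbb{N}}
\newcommand\F{\mathbb{F}}
\newcommand\zero{\mathbf{0}}
\newcommand\one{\mathbf{1}}
\newcommand\Ld{L_{\mathrm{dir}}}
\newcommand\Lc{L_{\mathrm{cyc}}}
\newcommand\stay{\trianglelefteq}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Pre}{Pre}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\title{Computing All Traces of Independently Timed Polynomial Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several agents follow known polynomial spline paths without reversing, each at its own unknown speed. Atomic propositions denote semi-algebraic regions of the joint state space, and all data are rational. We show that if each agent traverses its path once, possibly only asymptotically, then the traces produced by all timings of finite variability form an $\omega$-regular language, and a B\"uchi automaton for it can be computed. This holds for any number of agents. Hence one can decide whether a specification in linear temporal logic (LTL without `next') holds for every such timing, and whether two plans have the same traces. The main step decides whether a semi-algebraic family of boxes contains arbitrarily long increasing chains. If the agents instead travel around loops forever, LTL verification is decidable for at most two agents and undecidable for three or more. No bounds on running time are given.
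\end{abstract}

\section{Introduction}
A motion plan is often prepared by choosing first a path and then a timing along it~\cite{KZ}. For one agent, the timing is almost irrelevant to linear temporal logic (LTL). Selvaratnam, Cantoni, Davoren and Shames~\cite{SCDS} compute a \emph{trace} of a polynomial path, that is, a word listing the semi-algebraic regions it passes through. They show that this word, with minor adjustments, serves for every forward motion along the path. It is computed once and can then be checked against any LTL formula without `next'.

We ask what replaces this word when several agents are timed independently. A proposition such as ``the first two robots are within radio range'' depends on relative progress. There may then be uncountably many traces, and the parameter values at which regions change are no longer the roots of a fixed polynomial. Can the set of all traces still be computed?

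The answer differs for the two classes of motion considered in~\cite{SCDS}. Throughout, the data are rational, and only timings that have a trace are considered. For \emph{direct} motions, which traverse each path once, the traces form an $\omega$-regular language, and an automaton for it is computable for any number of agents (Theorem~\ref{thm:direct}). For \emph{cyclic} motions, which circle loops forever, LTL verification is decidable exactly when there are at most two agents (Theorem~\ref{thm:cyclic}). No robustness or transversality is assumed.

Joint timings are monotone curves in a cube. This picture underlies coordination diagrams in robotics~\cite{OL} and algorithms for the Fr\'echet distance of two polygonal or piecewise smooth curves~\cite{AG,CDK}. Those works ask whether a curve can stay inside one region. Temporal logic under uncertain timing is studied for finite transition systems in~\cite{SNO}, and for continuous time in distributed monitoring. There, Momtaz, Abbas and Bonakdarpour~\cite{MAB} search for violating retimings with an SMT solver. Bonakdarpour, Momtaz, Ni\v{c}kovi\'c and Sara\c{c}~\cite{BMNS} over-approximate the traces of piecewise-constant signals, and Koll and Abbas~\cite{KA} implement a conservative monitor for a fragment of signal temporal logic. These monitors handle timed operators, which we do not. We know of no earlier method that computes the exact set of traces when continuous paths are coupled by semi-algebraic propositions.

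Regularity will come from Higman's lemma, which does not supply an automaton. For lossy channel systems the same lemma gives regular reachability sets that cannot be computed~\cite{Mayr}. Following Zetzsche's approach to downward closures~\cite{Zet}, we reduce the construction to an unboundedness problem, and Theorem~\ref{thm:boxes} solves that problem. Its passage to rapidly growing sequences is due to Bukh and Matou\v{s}ek~\cite{BM}, who decide Ramsey-type statements about sequences of real numbers. Here the terms are boxes of any dimension, subject to an arbitrary semi-algebraic constraint. We also need a finiteness property of monotone curves, for which a full proof is included. It is related to the work of Basu, Gabrielov and Vorobjov~\cite{BGV}, who decompose sets of dimension at most two into monotone cells. Our undecidability proof uses a one-dimensional encoding of arithmetic due to Kurganskyy, Potapov and Sancho-Caparrini~\cite{KPS}.

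\emph{Overview:} Sections~\ref{sec:prelim} and~\ref{sec:problem} give the background and the problems. Section~\ref{sec:arcs} treats monotone curves, and Section~\ref{sec:boxes}, which is independent of it, treats chains of boxes. Section~\ref{sec:direct} combines them to construct the automaton. Section~\ref{sec:cyclic} deals with cyclic motions, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
For $p,q\in\R^N$, write $p\le q$ if $p_j\le q_j$ for all $j$, and $p\ll q$ if all these inequalities are strict. Let $[p,q]:=\{x\mid p\le x\le q\}$, and let $\pi_I$ be the projection to the coordinates in $I$. A \emph{chain} of points is a sequence ordered by $\le$. It is \emph{strict} if it is ordered by $\ll$.

An \emph{arc} from $p$ to $q$ is the image of a continuous nondecreasing map $[0,1]\to\R^N$ with these endpoints. Equivalently, it is a totally ordered set with least element $p$ and greatest element $q$ on which the sum of the coordinates takes all intermediate values. This sum gives a Lipschitz parameterisation. Write $p\preceq_S q$ if $S$ contains an arc from $p$ to $q$. If $S$ is closed, then so is $\preceq_S$, by the Arzel\`a--Ascoli theorem.

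\subsection{Semi-algebraic sets}
A subset of $\R^N$ has \emph{complexity} at most $c$ if $N\le c$ and it is a union of sign conditions on at most $c$ real polynomials of degree at most $c$. In Section~\ref{sec:arcs}, a quantity is called \emph{bounded} if it has a bound depending only on the complexities of the given sets. A chain is \emph{long} if its length exceeds a suitable bounded number.

We use effective quantifier elimination, $C^1$ cell decomposition and curve selection~\cite{BPR,vdD}. These hold uniformly in families. Thus cells and connected components are bounded in number and complexity, and a fixed first-order formula with arbitrary real parameters preserves bounded complexity. Write $p\preceq_S^b q$ if $S$ contains a semi-algebraic arc from $p$ to $q$ of complexity at most $b$, where always $b\ge2$. For fixed $b$, this relation is first-order definable from $S$.

\subsection{Combinatorics}
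We use the finite and infinite Ramsey theorems, and two further facts. A partial order without an antichain of size $b$ is a union of fewer than $b$ totally ordered subsets~\cite{Dil}. A language of finite words that is closed under subsequences is regular~\cite{Hig,Hai}. We also use complementation of B\"uchi automata, the translation of LTL into them, and the invariance of LTL without `next' under repetition of letters~\cite{BK}.

\section{Problem formulation}\label{sec:problem}
\begin{definition}[Team]
A \emph{team} of $k$ agents consists of continuous paths $r_i:[0,1]\to\R^{n_i}$, piecewise polynomial with rational coefficients and knots, and an observation map $h:\prod_i\R^{n_i}\to A:=2^{\mathtt G}$. Each proposition in the finite set $\mathtt G$ holds on a given semi-algebraic set defined over $\Q$. Put
\[
H(s):=h\big(r_1(s_1),\dots,r_k(s_k)\big)\quad(s\in[0,1]^k),\qquad R_a:=H^{-1}\{a\}\quad(a\in A).
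\]
\end{definition}

The following notions come from~\cite{SCDS}. A \emph{direct motion} is a continuous nondecreasing map $[0,\infty)\to[0,1]$ that starts at $0$ and tends to $1$. A \emph{cyclic motion} is the fractional part of a nondecreasing surjection $[0,\infty)\to[0,\infty)$. It is used only for loops, meaning that $r_i(0)=r_i(1)$. A word $\zeta\in A^\omega$ is a \emph{trace} of $z:[0,\infty)\to A$ if $[0,\infty)$ splits into consecutive nonempty intervals $I_0,I_1,\dots$ with $z=\zeta(i)$ on $I_i$. The signals that have a trace are those of \emph{finite variability}. As in~\cite{SCDS}, other signals are disregarded.

Let $\Ld$ be the set of all traces of $H\circ(u_1,\dots,u_k)$, where the $u_i$ range independently over direct motions. Define $\Lc$ in the same way for cyclic motions.

\begin{problem}[Trace generation]\label{pr:gen}
Given a team, construct a B\"uchi automaton accepting $\Ld$.
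\end{problem}
\begin{problem}[Verification]\label{pr:ver}
Given a team and an LTL formula without `next', decide whether every word in $\Ld$, respectively $\Lc$, satisfies it.
\end{problem}

\begin{example}
Let $r_1(s)=r_2(s)=s$. Let two propositions hold on the curves $s_2=s_1^2$ and $s_2=s_1^3$, restricted to $0<s_1<\frac12$. After meeting the first curve at $s_1=t$, the agents can meet the second exactly where $t^{2/3}\le s_1<\frac12$. Under direct motions they can therefore alternate between the curves any finite number of times, but not infinitely often. To alternate $n$ times, they must begin doubly exponentially close to the origin. A solution to Problem~\ref{pr:gen} has to recognise behaviour of this kind.
\end{example}

\section{Arcs in semi-algebraic sets}\label{sec:arcs}
We prove the following statement by induction on $m$.
\begin{quote}
$T(m)$: for every semi-algebraic $S$ with $\dim S\le m$ there is a bounded $b$ such that every chain $p_1\le\dots\le p_b$ in $S$ has indices $i<j$ with $p_i\preceq_S^b p_j$.
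\end{quote}
The pigeonhole principle gives $T(0)$.

\subsection{Shortening and perturbing arcs}
We begin with a consequence of curve selection.
\begin{quote}
$(\ast)$ If $a$ is a limit of points $x\ge a$ of a semi-algebraic set $Y$, then $Y\cup\{a\}$ contains an arc of bounded complexity from $a$ to a point of $Y$.
\end{quote}
Indeed, each coordinate of a curve selected in $Y\cap\{x\ge a\}$ is monotone near $a$, hence nondecreasing. The version with the order reversed also holds.

\begin{lemma}\label{lem:short}
Let $S$ have complexity at most $c$, and let $W\subset S$ be nonempty, compact and totally ordered. Suppose that consecutive elements of $W$ are related by $\preceq_S^c$, and that any $c$ distinct elements of $W$ include two that are so related. Then $\min W\preceq_S^b\max W$, where $b$ depends only on $c$.
\end{lemma}
\begin{proof}
We construct increasing points $w_0=\min W,w_1,\dots$ of $W$, no two related by $\preceq_S^c$. Each $w_i$ will be reached from $w_0$ by an arc whose complexity depends only on $c$ and $i$. Given $w_0,\dots,w_i$, let
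\[
a:=\sup\{w\in W\mid w_j\preceq_S^c w\text{ for some }j\le i\}.
\]
By the reversed form of $(\ast)$, applied to some $\{x\mid w_j\preceq_S^c x\}$, the point $a$ is reached by such an arc. Stop if $a=\max W$. If $a$ has a successor in $W$, take it as $w_{i+1}$. Otherwise some sequence $v_1,v_2,\dots$ in $W$ decreases to $a$ through distinct points. By Ramsey's theorem we may assume that all its pairs are related by $\preceq_S^c$. Apply $(\ast)$ to $\{x\mid x\preceq_S^c v_1\}$ and take $w_{i+1}:=v_1$. By hypothesis, the construction stops within $c$ steps.
\end{proof}

Taking $W$ to be an arc gives the next result.
\begin{corollary}\label{cor:def}
If $T(m)$ holds and $\dim S\le m$, then $\preceq_S$ equals $\preceq_S^b$ for some bounded $b$.
\end{corollary}

Call a connected $C^1$ submanifold of $\R^N$ \emph{regular} if every $\pi_I$ has constant rank on it.

\begin{lemma}\label{lem:local}
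Let $U$ be regular of dimension $m\ge1$, and let $J$ be the set of coordinates that are not constant on $U$.
\begin{enumerate}
\item[(a)] $U$ is covered by open sets $V$ such that any $p,q\in V$ are joined by a $C^1$ curve $\gamma$ in $U$ along which $\gamma_j'$ has the sign of $q_j-p_j$, for every $j$.
\item[(b)] If $p\preceq_U q$ and $p_j<q_j$ for all $j\in J$, then $p'\preceq_U q$ for all $p'\in U$ near $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Which sets of differentials $dx_j$ are independent does not depend on the point of $U$. Around a given point, each basis $B$ provides a chart $\pi_B$ onto an open cube. Shrink the cubes until each $\partial x_j/\partial x_i$, $i\in B$, oscillates by less than $1/m$. Let $V$ be the intersection of the chart domains.

For $p,q\in V$, put $\Delta:=q-p$ and select a basis $B$ greedily, in order of increasing $|\Delta_j|$. Let $\gamma:[0,1]\to U$ be the straight segment from $p$ to $q$ in this chart. A coordinate $j\notin B$ depends only on those $i\in B$ with $|\Delta_i|\le|\Delta_j|$. If $\Delta_j=0$, then $\gamma_j'=0$. Otherwise $\gamma_j'$ has mean $\Delta_j$ and oscillates by less than $|\Delta_j|$.

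(b) Subdivide the arc into $p=z_0\le\dots\le z_l=q$, with $l\ge2$, so that $z_{i-1},z_i,z_{i+1}$ lie in a set $V_i$ as in (a). Among all chains with these properties, for the same sets $V_i$, maximise the total size of the supports of the differences $z_{i+1}-z_i$.

Take $w\in V_i$ at an interior parameter of the curve from $z_{i-1}$ to $z_{i+1}$, and move $z_i$ slightly along the curve from $z_i$ to $w$. Both adjacent supports then become their union. By maximality all the supports were already equal, so they all equal $J$. For $p'$ near $p$ we therefore have $p'\le z_1$, and (a) gives $p'\preceq_U z_1\preceq_U\dots\preceq_U q$.
\end{proof}

We shall twice use an observation from linear algebra. Suppose that $v$ has minimal support among the nonzero nonnegative vectors of a subspace. Then every vector $v'$ of that subspace supported within the support of $v$ is a multiple of $v$. Otherwise a suitable $v-tv'$ would contradict minimality.

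\subsection{Consequences of the induction hypothesis}
\begin{lemma}\label{lem:compact}
Assume $T(m-1)$. If $S$ is closed and semi-algebraic, with $\dim S\le m$, then $\preceq_S$ equals $\preceq_S^b$ for some bounded $b$.
\end{lemma}
\begin{proof}
Intersecting with the box spanned by the two endpoints, we may assume that $S$ is compact. Write $\preceq$ for $\preceq_S$. Cell decomposition gives a compact $Z\subset S$, of bounded complexity and dimension less than $m$, such that the components of $S\setminus Z$ are regular of dimension $m$. Call a pair $p\preceq q$ \emph{free} if no $w\in Z\setminus\{p,q\}$ satisfies $p\preceq w\preceq q$.

First let the pair be free, with $p,q\notin Z$. Every arc from $p$ to $q$ lies in one component $U$. Let $J$ be as in Lemma~\ref{lem:local}. If $p_j=q_j$ for some $j\in J$, apply Corollary~\ref{cor:def} to $U\cap\{x_j=p_j\}$.

Otherwise Lemma~\ref{lem:local}(a) provides a nonzero nonnegative tangent vector at $p$. Choose one of minimal support, and let $I$ be its set of zero coordinates. Then $\pi_I$ has rank $m-1$ on $U$, and $\pi_{I\cup\{j\}}$ has rank $m$ for each $j\notin I$. So the component $\Gamma$ of $p$ in $U\cap\{x_I=p_I\}$ is an increasing curve without endpoints, closed in $U$. Let $p^*$ be the supremum of the points $x\in\Gamma$ with $p\le x\preceq q$. Since $\preceq$ is closed, $p\preceq p^*\preceq q$. Thus $p^*\notin Z$, and so $p^*\in\Gamma$. Lemma~\ref{lem:local}(b) now forces $p_j^*=q_j$ for some $j\in J$. Follow $\Gamma$ to $p^*$ and finish as in the previous paragraph.

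For a free pair with arbitrary endpoints, apply Lemma~\ref{lem:short} to an arc joining them. Any two interior points of that arc fall under the case just treated.

For a general pair, let $W$ be a maximal subset of $\{w\in Z\cup\{p,q\}\mid p\preceq w\preceq q\}$ that is totally ordered by $\preceq$. It contains $p$ and $q$, and is compact because $\preceq$ is closed. By maximality its consecutive elements form free pairs. Lemma~\ref{lem:short} applies, its other hypothesis following from $T(m-1)$ for $Z$.
\end{proof}

A $C^1$ curve $\gamma$ is \emph{rising} if $\gamma'\gg0$ everywhere.

\begin{lemma}\label{lem:rising}
Assume $T(m-1)$. If a semi-algebraic set $Y$ of dimension at most $m$ contains no rising curve, then its strict chains have bounded length.
\end{lemma}
\begin{proof}
We first claim that every long chain in an open cell
\[
V=\{(x,y)\mid x\in V',\ \alpha(x)<y<\beta(x)\}\subset\R^r,\qquad 1\le r\le m,
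\]
with $\alpha,\beta$ finite, has two points joined by an arc in $V$. Pass to a subchain on which $\alpha$ and $\beta$ are monotone, and apply $T(m-1)$ to the graph of $(\pm\alpha,\pm\beta)$. This gives chain points $(x^0,y^0)\le(x^1,y^1)$ and a nondecreasing path $x(t)$ from $x^0$ to $x^1$ in $V'$, along which $\alpha$ and $\beta$ are monotone. For small $\delta>0$, put
\[
y(t):=\max\Big\{\alpha(x(t))+\delta,\ \min\big\{(1-t)y^0+ty^1,\ \beta(x(t))-\delta\big\}\Big\}.
\]
The path $(x(t),y(t))$ joins the two points in $V$. If $\alpha$ or $\beta$ decreases along $x(t)$, then its term has no effect on $y(t)$. Hence $y(t)$ is nondecreasing, and the claim holds.

Now intersect $Y$ with a box containing the given strict chain, and use induction on $\dim Y$. We may discard subsets of lower dimension and split $Y$ into boundedly many pieces, so assume that $Y$ is a $C^1$ manifold. No tangent space contains a vector $v\gg0$. By Gordan's theorem of the alternative, each has a nonzero nonnegative normal. Choose normals of minimal support. After further splitting, they all have the same support $I$.

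The map $\pi_I$ then has constant rank $r:=|I|-1\le m$ on $Y$. If $r=0$, its image is finite and we are done. Otherwise, outside a set of dimension less than $r$, the image is a $C^1$ hypersurface with strictly positive normal. The $r$-dimensional cells of this hypersurface are graphs of functions $f$ with negative partial derivatives, over open cells $V\subset\R^r$. Preimages of sets of dimension less than $r$ can be discarded. A long strict chain would therefore give a long strict chain in one such graph. By the claim, two of its base points are joined by an arc in $V$. But $f$ cannot increase along this arc, a contradiction.
\end{proof}

\subsection{The finiteness theorem}
\begin{theorem}\label{thm:arcs}
From $c$ one can compute $b$ such that, for every $S$ of complexity at most $c$:
\begin{enumerate}
\item[(a)] $\preceq_S$ equals $\preceq_S^b$;
\item[(b)] every chain $p_1\le\dots\le p_b$ in $S$ has indices $i<j$ with $p_i\preceq_S p_j$.
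\end{enumerate}
\end{theorem}
Part (a) lets first-order formulas describe motion within a region. Part (b) will let us remove excursions from a region that is visited many times.
\begin{proof}
We assume $T(m-1)$ and prove $T(m)$.

\emph{Step 1: reduction.} We may assume that the given long chain lies in a $C^1$ cell $S$ of dimension $m$ on which each $dx_j$ vanishes everywhere or nowhere. Replace $S$ by the graph of a semi-algebraic $C^1$ diffeomorphism $S\to\R^m$, which is closed. Pass to a subchain on which each coordinate is constant or strictly monotone, and negate those new coordinates that decrease. Arcs in the graph project to arcs in the cell. If a coordinate is constant on the subchain but not on $S$, apply $T(m-1)$ to its level set. Otherwise delete the constant coordinates.

Now $S\subset\R^N$ is a closed $C^1$ manifold and the chain is strict. By Lemma~\ref{lem:compact}, the relation ${\preceq}:={\preceq_S}$ is semi-algebraic of bounded complexity, and it suffices to find $i<j$ with $p_i\preceq p_j$.

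\emph{Step 2: progress in all coordinates.} Let $Y\subset S$ be compact and of bounded complexity, and let it contain a long strict chain. We claim that there are chain points $q\ll q'\ll q''$ and a point $y\in Y$ with $q\preceq y$ and $y\ge q''$.

Put $Y_0:=Y$. For $e=1,\dots,N$ in turn, define
\[
\phi_e(x):=\max\{y_e\mid y\in Y_{e-1},\ x\preceq y\}\qquad(x\in Y_{e-1}).
\]
This function does not increase along arcs, so its graph contains no rising curve. Cut the current chain into many long consecutive runs. Suppose that each run had a point $x$ with $\phi_e(x)$ below the $e$th coordinate of the last point of that run. As $\phi_e(x)\ge x_e$, these points would lift to a long strict chain in the graph, contrary to Lemma~\ref{lem:rising}. So some run, with last point $z$, lies in the compact set $Y_e:=\{x\in Y_{e-1}\mid\phi_e(x)\ge z_e\}$. Continue with that run.

Take $q,q',q''$ from the final run. Starting at $q\in Y_N$, follow arcs to $Y_{N-1},\dots,Y_0$ in succession. Each arc brings one more coordinate to at least its value at $q''$, which proves the claim.

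\emph{Step 3: reaching the right component.} Put $B(j,n):=S\cap[p_j,p_n]$. Call $i<j<l<n$ \emph{linked} if $p_i\preceq y$ for some $y$ in the component of $p_l$ in $B(j,n)$. We claim that every long subchain contains a linked quadruple.

Let $n$ be its last index, and let $\rho(j,l)$ count the components of $B(j,n)$ that meet $B(l,n)$. These counts are bounded. By Ramsey's theorem, $\rho$ is constant on the pairs $j<l$ of a long subchain below $p_n$. Let $i_0$ be the first index of that subchain. Some component $Y$ of $B(i_0,n)$ contains many of its points. Step 2 gives $i<j<l$ and $y\in Y\cap B(l,n)$ with $p_i\preceq y$ and $p_l\in Y$. Inclusion maps the components counted by $\rho(j,l)$ onto those counted by $\rho(i_0,l)$. The counts agree, so this map is injective. Hence $y$ and $p_l$ lie in one component of $B(j,n)$.

\emph{Step 4: conclusion.} By Step 3 and Ramsey's theorem, we may assume that all quadruples are linked. Let $P:=\{x\mid p_1\preceq x\}$, a closed set. A rising curve in $P$ can be perturbed in a chart of $S$ so that it still rises and ends at any point near its original endpoint. Thus the boundary of $P$ in $S$ contains no rising curve. By Lemma~\ref{lem:rising}, this boundary misses $B(j,n)$ for one of many successive disjoint triples $1<j<l<n$. The component of $p_l$ in $B(j,n)$ meets $P$, so it lies in $P$. Therefore $p_1\preceq p_l$.

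This proves $T(m)$ for all $m$, and Corollary~\ref{cor:def} gives (a). With specified bounds, $T(m)$ and $(\ast)$ are first-order sentences, so valid bounds can be found by search. The proof of Lemma~\ref{lem:short} computes $b$ from them.
\end{proof}

\section{Unbounded chains of boxes}\label{sec:boxes}
Let $Y\subset\R^d\times\R^N\times\R^N$ be semi-algebraic and defined over $\Q$. Suppose that each fibre $Y_\theta$ consists of pairs $(x,y)$ with $x\le y$, which we view as boxes. A \emph{chain} in $Y_\theta$ is a sequence of boxes $(x^i,y^i)$ with $y^i\le x^{i+1}$. Call $Y$ \emph{unbounded} if, for every $n$, some fibre contains a chain of length $n$. A search over $n$ detects the failure of this property. We need a finite certificate for its truth.

\subsection{Ranks}
Fix an $\aleph_1$-saturated real closed field $\F\supset\R$. Thus any countable, finitely satisfiable set of first-order conditions over $\F$ has a solution. For $a\ne0$, put $\hat a:=\max\{|a|,|a|^{-1},2\}$. Write $\rk a\le\rk a'$ if $\hat a\le(\hat a')^n$ for some $n\in\N$. The resulting equivalence classes are called \emph{ranks}. By saturation, they are densely ordered and have no maximum. The least rank is $\rk2$, and every element of higher rank is infinite or infinitesimal. If $\rk a<\rk a'$, then $aa'$ has rank $\rk a'$, and it is infinite exactly when $a'$ is.

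\begin{lemma}[Sliding Lemma]\label{lem:slide}
Let $K\subset\F$ be a subfield, and let $t_1,\dots,t_e\ge2$ have distinct ranks that do not occur in $K$. Then they are algebraically independent over $K$. The first-order formulas over $K$ that they satisfy depend only on the order of their ranks relative to each other and to the ranks of $K$.
\end{lemma}
\begin{proof}
The ratio of two distinct terms of a polynomial over $K$ has the form $a\,t_1^{n_1}\cdots t_e^{n_e}$, with some $n_i\ne0$. Exactly one factor has greatest rank. So the ratio is infinite or infinitesimal, and the order of the ranks determines which. Every nonzero polynomial therefore has a dominant term, determined by that order, and has the sign of this term. Now apply quantifier elimination.
\end{proof}
Taking $K=\Q$ shows that a subfield of transcendence degree $e$ has at most $e+1$ ranks.

\subsection{Certificates}
A tuple is \emph{$b$-growing} if its first term is at least $b$ and each later term is at least the $b$th power of its predecessor. For $\varepsilon_j\in\{\pm1\}$ and parameters $z_j,\sigma_j$, write
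\[
f_j(w):=z_j+\sigma_jw^{\varepsilon_j}\qquad(w\ge2).
\]

\begin{definition}[Certificate]\label{def:cert}
A \emph{certificate} for $Y$ consists of integers $m\ge1$ and $b\ge2$, a map $g:\{1,\dots,N\}\to\{1,\dots,m\}$, and signs $\varepsilon_1,\dots,\varepsilon_N,\delta_1,\dots,\delta_m$, such that every $b$-growing real tuple $(\alpha_1,\beta_1,\dots,\alpha_m,\beta_m)$ satisfies the following.
\begin{quote}
$\Psi_b(\alpha,\beta)$: there are $\theta,z,\sigma$, with $\delta_{g(j)}\varepsilon_j\sigma_j\ge0$ for all $j$, such that for all \emph{windows} $W_l=[\tau_l,\tau_l^b]\subset[\alpha_l,\beta_l]$ with $\tau_l\ge\alpha_l$, $1\le l\le m$, some $(x,y)\in Y_\theta$ has $x_j,y_j\in f_j(W_{g(j)})$ for all $j$.
\end{quote}
\end{definition}

\begin{theorem}\label{thm:boxes}
$Y$ is unbounded if and only if it has a certificate. Consequently, unboundedness is decidable.
\end{theorem}
A certificate sorts the coordinates into groups. On a doubly logarithmic scale, it provides boxes of limited size whose position can be chosen independently in each group.
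\begin{proof}
Suppose that a certificate is given. Choose a $b$-growing tuple with $\beta_l\ge\alpha_l^{b^n}$. Each $[\alpha_l,\beta_l]$ then contains $n$ successive windows. List them upwards if $\delta_l=1$ and downwards otherwise. By the sign condition, the corresponding boxes form a chain. Hence $Y$ is unbounded.

Conversely, let $Y$ be unbounded.

\emph{Step 1: thinning, as in~\cite{BM}.} Take a sufficiently long strictly monotone real sequence $(a_i)$. Colour each triple $i<j<l$ according to whether $|a_j-a_i|\le|a_l-a_j|$. In a homogeneous subsequence, the distances from the first term at least double at each step, or those from the last term at least halve. Remove that term and call it $z$. Repeat the argument for $\log|a_i-z|$. We obtain $a_i=z+\sigma w_i^{\varepsilon}$ with $w_i\ge2$, where $\log w_i$ at least doubles at every step or at least halves at every step. For any prescribed $b$, skipping terms makes $(w_i)$ or its reverse $b$-growing.

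Apply this to each coordinate of the lower corners of a chain, after making every coordinate constant or strictly increasing. Fix a length $n$, large in terms of $d$ and $N$, and let $b\to\infty$. Saturation gives parameters $\theta,z,\sigma$ and a chain $(x^i,y^i)_{i\le n}$ in $Y_\theta$ over $\F$, in which every coordinate $j$ is of one of two kinds:
\begin{itemize}
\item \emph{constant}: $\sigma_j=0$ and $x_j^i=z_j$ for all $i$;
\item \emph{moving}: $x_j^i=f_j(w_j^i)$, where $\rk w_j^i$ is strictly increasing in $i$ if $\varepsilon_j\sigma_j>0$, and strictly decreasing if $\varepsilon_j\sigma_j<0$.
\end{itemize}
Let $i<n$. For constant $j$ we have $y_j^i=z_j$. For moving $j$ we have $y_j^i=f_j(\tilde w_j^i)$, with $\tilde w_j^i$ between $w_j^i$ and $w_j^{i+1}$. If all coordinates are constant, then $Y$ contains a box with $x=y$, and there is a certificate with $m=1$ and $\sigma=0$. So assume that some coordinate moves.

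\emph{Step 2: choosing one box.} The field $K:=\Q(\theta,z,\sigma)$ has at most $d+2N+1$ ranks. For moving $j$, let $I_j^i$ be the closed interval of ranks between $\rk w_j^i$ and $\rk w_j^{i+1}$. A given rank belongs to $I_j^i$ for at most two values of $i$. If $j$ and $j'$ move in opposite directions, then $I_j^i$ meets $I_{j'}^i$ for at most two values of $i$. Since $n$ is large, we can fix $i<n$ so that no $I_j^i$ contains a rank of $K$, and intervals of opposite directions are disjoint.

Merge overlapping intervals into disjoint closed intervals $G_1<\dots<G_m$. Let $\delta_l$ be the common direction within $G_l$. Define $g$ by $I_j^i\subset G_{g(j)}$, with arbitrary values at constant coordinates. By density, choose $\alpha_l,\beta_l\ge2$ such that
\[
\rk\alpha_1<G_1<\rk\beta_1<\rk\alpha_2<\dots<G_m<\rk\beta_m,
\]
and such that no interval $[\rk\alpha_l,\rk\beta_l]$ contains a rank of $K$.

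\emph{Step 3: sliding the box.} Let $t_1,\dots,t_e\ge2$ represent the distinct ranks of the numbers $w_j^i$ and $\tilde w_j^i$. For some integer $\nu$, each of these numbers lies in $[t^{1/\nu},t^\nu]$, where $t$ is its representative. Consider the assertion that $Y_\theta$ contains a box whose moving coordinates are images under the $f_j$ of numbers in these ranges, and whose constant coordinates equal $z_j$. It is a first-order formula over $K$ satisfied by $t_1,\dots,t_e$.

Take any intervals $[\tau_l,\tau_l']\subset[\alpha_l,\beta_l]$ with $\rk\tau_l<\rk\tau_l'$. Replace the representatives whose ranks lie in $G_l$ by elements whose ranks lie strictly between $\rk\tau_l$ and $\rk\tau_l'$, keeping their order. By Lemma~\ref{lem:slide}, the formula remains true. So $Y_\theta$ has a box with $x_j,y_j\in f_j([\tau_{g(j)},\tau_{g(j)}'])$ for all $j$. By saturation, there is an integer $b$ for which $\tau_l'\ge\tau_l^b$ already suffices. Thus $\Psi_b(\alpha,\beta)$ holds in $\F$.

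\emph{Step 4: removing the parameters.} The formula $\Psi_b$ is defined over $\Q$. By Lemma~\ref{lem:slide} with $K=\Q$, it holds for every tuple that is $b'$-growing for all integers $b'$. By saturation, a single $b'$ suffices. Increasing the exponent $b$ preserves $\Psi_b$, so we may take $b=b'$. The requirement of Definition~\ref{def:cert} is a first-order sentence. It holds in $\F$, and therefore in $\R$.

To decide unboundedness, search simultaneously for a certificate and for an $n$ such that no fibre has a chain of length $n$. Quantifier elimination tests each candidate, and exactly one search succeeds.
\end{proof}

\section{Direct motions}\label{sec:direct}
\subsection{Checkpoints and colours}
Fix a team, and let $b$ satisfy Theorem~\ref{thm:arcs} for all the regions $R_a$. Write $x\stay y$ if $x\preceq_{R_a}y$ for some $a$. Write $x\to y$ if there is a point $w$ with
\[
H(w)\in\{H(x),H(y)\},\qquad x\preceq_{R_{H(x)}\cup\{w\}}w,\qquad w\preceq_{R_{H(y)}\cup\{w\}}y.
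\]
By Theorem~\ref{thm:arcs}(a), both relations are semi-algebraic, with computable definitions over $\Q$. Concatenating arcs gives
\begin{equation}\label{eq:absorb}
x\stay x'\to y\quad\Longrightarrow\quad x\to y.
\end{equation}

\begin{lemma}\label{lem:check}
$\zeta\in\Ld$ if and only if there are \emph{checkpoints} $\zero=x_0\to x_1\to\cdots$ converging to $\one=(1,\dots,1)$, with $H(x_i)=\zeta(i)$.
\end{lemma}
\begin{proof}
Given a joint motion $u$, sample it once in each interval $I_i$, starting at time $0$. The point $w=u(\sup I_i)$ witnesses $x_i\to x_{i+1}$. Conversely, move along the given arcs from $x_i$ to $w$ during $[i,i+\frac12]$, and from $w$ to $x_{i+1}$ during $[i+\frac12,i+1]$, at constant speed on each.
\end{proof}

A \emph{palette} is a finite set $C$ of colours with a map $\lambda:C\to A$. We regard a nonempty word over $C$ as a walk in the complete directed graph on $C$, with self-loops. A \emph{realisation} of a walk $c_0c_1\cdots$ is a sequence $x_0\to x_1\to\cdots$ such that $H(x_i)=\lambda(c_i)$, and $x_i\stay x_j$ whenever $i<j$ and $c_i=c_j$. An infinite walk is \emph{good} if it has a realisation that starts at $\zero$ and converges to $\one$.

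\begin{lemma}\label{lem:colour}
\begin{enumerate}
\item[(a)] Every checkpoint sequence realises a walk over the palette $C_0:=A\times\{1,\dots,b\}$, where $\lambda$ is the first projection.
\item[(b)] If an infinite walk has the same first vertex as a good walk, and its edges form a subsequence of the edges of that walk, then it is good.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Order the indices that have a given letter by the condition that $i\le j$ and $x_i\stay x_j$. By Theorem~\ref{thm:arcs}(b) there is no antichain of size $b$. Dilworth's theorem supplies the colours. (b) Keep $x_0$ and the points at the heads of the selected edges, and use~\eqref{eq:absorb}.
\end{proof}

For each nonempty strongly connected set $E$ of edges, fix a closed walk $v_E$ that uses exactly those edges. An \emph{$E$-block} is a realisation of $b|C|$ consecutive copies of $v_E$. A sequence of blocks is a \emph{chain} if the last point of each is $\le$ the first point of the next. This condition involves only the coordinatewise order, so Theorem~\ref{thm:boxes} applies to it. The next lemma shows that it nevertheless allows travel between blocks.

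\begin{lemma}[Jumping Lemma]\label{lem:jump}
For every $n$ there is an $n'$ with the following property. Given a chain of $n'$ $E$-blocks, every walk in $E$ with at most $n$ edges has a realisation by points that carry the same colours in their blocks. Given an infinite chain, the same holds for every infinite walk in $E$, with a realisation that meets infinitely many blocks.
\end{lemma}
\begin{proof}
Let $y_i^l$ be the point in position $i$ of block $l$. By Ramsey's theorem, keep at least $\max\{n,b,3\}$ blocks, or infinitely many, so that the truth of $y_i^l\stay y_j^{l'}$ is the same for all $l<l'$. Write $i\triangleright j$ when it holds. This relation is transitive, and it is reflexive by Theorem~\ref{thm:arcs}(b). Hence $i\triangleright j$ whenever $i\le j$ have the same colour.

Call two consecutive occurrences $i<j$ of a colour a \emph{break} if $j\triangleright i$ fails. Suppose that one colour had $b-1$ breaks. Choose occurrences $i_1<\dots<i_b$ separated by them. Then
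\[
y_{i_b}^1\le y_{i_{b-1}}^2\le\dots\le y_{i_1}^b
\]
is a chain in one region with no earlier point related to a later one by $\stay$. This contradicts Theorem~\ref{thm:arcs}(b).

So there are fewer than $b|C|$ breaks, and some copy of $v_E$ contains none. Within that copy, $i\triangleright j$ for all positions $i,j$ of equal colour. Realise the $l$th edge of the required walk by a matching edge of this copy in block $l$, and join these edges using~\eqref{eq:absorb}.
\end{proof}

\subsection{Schemes}
\begin{definition}[Scheme]
A \emph{scheme} is a tuple $(w_0,E_1,w_1,\dots,E_s,w_s,E_{s+1})$ with $s\ge0$. Each $w_i$ is a finite walk, possibly a single vertex. Each $E_i$ is a nonempty strongly connected edge set whose vertices include the end of $w_{i-1}$ and, for $i\le s$, the start of $w_i$. The \emph{walks of the scheme} are the walks $w_0v_1w_1\cdots v_sw_sv_{s+1}$, where $v_i$ is a walk in $E_i$ and only $v_{s+1}$ is infinite. Their images under $\lambda$ form the \emph{language} of the scheme, which is $\omega$-regular.
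\end{definition}

\begin{definition}[Feasibility]
A scheme is \emph{feasible} if, for every $n$, the walks $w_i$ have realisations, with first points $p_i$ and last points $q_i$, such that $p_0=\zero$ and the following hold.
\begin{enumerate}
\item[(i)] For each $1\le i\le s$ there is a chain of $n$ admissible $E_i$-blocks.
\item[(ii)] There is an infinite chain of admissible $E_{s+1}$-blocks converging to $\one$.
\end{enumerate}
An $E_i$-block is \emph{admissible} if $q_{i-1}\stay y$ for each of its points $y$ with the colour of $q_{i-1}$ and, when $i\le s$, $y\stay p_i$ for each of its points $y$ with the colour of $p_i$.
\end{definition}

\begin{proposition}\label{prop:feasible}
Feasibility is decidable. The language of a feasible scheme is contained in $\Ld$. A scheme all of whose walks are good is feasible.
\end{proposition}
\begin{proof}
A chain converging to $\one$ eventually lies in a single set $\{x\in[0,1]^k\mid x_j<1\Leftrightarrow j\in J\}$. Conversely, from blocks in such a set that come arbitrarily close to $\one$, an infinite chain converging to $\one$ can be selected. So (ii) is a first-order condition on $q_s$. This decides feasibility when $s=0$. For $s\ge1$, let $\theta$ range over the tuples $(p_i,q_i)_i$ that come from realisations and satisfy $p_0=\zero$ and (ii). For each choice of admissible blocks for $E_1,\dots,E_s$, put into $Y_\theta$ the box in $\R^{ks}$ whose corners list their first points and their last points. The scheme is feasible exactly when $Y$ is unbounded, which Theorem~\ref{thm:boxes} decides.

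Given a walk of a feasible scheme, choose $n$ large and realise each $v_i$ by Lemma~\ref{lem:jump}. By admissibility, the end of each piece is related by $\stay$ to the start of the next. Join the pieces using~\eqref{eq:absorb} and apply Lemma~\ref{lem:check}.

For the last statement, realise a walk of the scheme in which $v_i$ contains $nb|C|$ consecutive copies of $v_{E_i}$ for $i\le s$, and $v_{s+1}$ eventually repeats $v_{E_{s+1}}$ forever.
\end{proof}

\begin{proposition}\label{prop:cover}
$\Ld$ is the union of the languages of finitely many feasible schemes over $C_0$.
\end{proposition}
\begin{proof}
Fix a strongly connected edge set $E$ and vertices $c,c'$. Let $M$ consist of the finite walks $w$ from $c$ to $c'$ such that $wv$ is good for some walk $v$ in $E$ using every edge of $E$ infinitely often. Every good walk has this form for some $E,c,c'$. By Lemma~\ref{lem:colour}(b), if $w\in M$, then $wv$ is good for \emph{every} infinite walk $v$ in $E$ from $c'$.

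Read finite walks as words of edges. By the same lemma, a walk from $c$ to $c'$ that is a subsequence of a member of $M$ belongs to $M$. So $M$ is the intersection of its subsequence closure with the set of walks from $c$ to $c'$. Hence $M$ is regular.

Take a finite automaton for $M$ in which every state lies on an accepting run. There are finitely many ways for an accepting run to pass between its strongly connected components. Each way defines a scheme. The transitions between components give the $w_i$, the transition labels inside each component that has a cycle give an $E_i$, and the final edge set is $E$. Each $E_i$ is strongly connected, because a closed tour of all transitions of its component can be repeated, and so spells a closed walk.

These schemes cover all walks $wv$ with $w\in M$ and $v$ in $E$. Conversely, repeating the tours shows that the finite part $w_0v_1\cdots w_s$ of any of their walks is a subsequence of a member of $M$, and so belongs to $M$. All their walks are therefore good. Proposition~\ref{prop:feasible} and Lemmas~\ref{lem:check} and~\ref{lem:colour}(a) complete the proof.
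\end{proof}

It remains to recognise when enough schemes have been found.
\begin{proposition}\label{prop:stop}
It is decidable whether a given B\"uchi automaton accepts some word of $\Ld$.
\end{proposition}
\begin{proof}
Let $Q$ be its state set, and suppose that it accepts such a word. Refine the colours of Lemma~\ref{lem:colour}(a) by the states of an accepting run. This gives a good walk over $C_0\times Q$ in which some vertex with an accepting state recurs. Delete cycles from a prefix ending at that vertex to obtain a simple path $w_0$. Let $E_1$ be a simple cycle of recurring edges through the vertex. The scheme $(w_0,E_1)$ has a single walk. That walk is good by Lemma~\ref{lem:colour}(b), and its image is accepted. By Proposition~\ref{prop:feasible}, it therefore suffices to test the finitely many schemes consisting of a simple path and a simple cycle for feasibility and acceptance.
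\end{proof}

\subsection{Construction of the automaton}
\begin{theorem}\label{thm:direct}
For every team, $\Ld$ is $\omega$-regular, and a B\"uchi automaton accepting it can be computed from the team.
\end{theorem}
\begin{proof}
Start with $L:=\emptyset$ and enumerate the schemes over $C_0$. Whenever a scheme is feasible, add its language to $L$. Then apply Proposition~\ref{prop:stop} to an automaton for $A^\omega\setminus L$, and stop if $\Ld\subset L$. Proposition~\ref{prop:feasible} ensures that $L\subset\Ld$ throughout, and Proposition~\ref{prop:cover} ensures termination.
\end{proof}

Standard algorithms for B\"uchi automata now give the following.
\begin{corollary}
For direct motions and any number of agents, Problem~\ref{pr:ver} is decidable. It is also decidable whether two teams with the same proposition names have the same traces, and whether the number of changes of letter in a trace has a finite bound independent of the motions.
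\end{corollary}

\section{Cyclic motions}\label{sec:cyclic}
\begin{proposition}\label{prop:two}
For cyclic motions and $k\le2$, Problem~\ref{pr:ver} is decidable.
\end{proposition}
\begin{proof}
Adding an unobserved agent if necessary, let $k=2$. Take a B\"uchi automaton for the negated formula, with state set $Q$. Let $X:=\{x\in[0,1)^2\mid x_1x_2=0\}$. A \emph{passage} from $(x,q)$ to $(x',q')$ in $X\times Q$ is a sequence $x=y_0\to\dots\to y_l$, together with a run from $q$ to $q'$ on $H(y_1)\cdots H(y_l)$, such that some coordinate of $y_l$ is $1$ and $x'=y_l\bmod1$. It has type $0$ if the run enters an accepting state, and type $i\in\{1,2\}$ if the $i$th coordinate of $y_l$ is $1$. A passage may have several types.

Repeating letters does not affect the formula, so we may place a checkpoint wherever an agent completes a lap. As in Lemma~\ref{lem:check}, a violating trace exists exactly when there is an infinite sequence of passages in which each type recurs. The sequence must start at $(\zero,q)$, for a state $q$ reached initially on reading $H(\zero)$.

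By Theorem~\ref{thm:arcs}(b), a passage exceeding a computable length has interior points $y_i\stay y_j$, $i<j$, at which the state is the same, as is the record of whether an accepting state has been entered. It can then be shortened using~\eqref{eq:absorb}. So the passage relations of each type are effectively semi-algebraic. Let $\Pre_i(W)$ be the set of configurations with a passage of type $i$ into $W$, and let $\Pre(W)$ allow any type. The configurations from which all types can recur form the set
\[
\nu W.\ \bigcap_{i=0}^2\ \mu V.\ \big(\Pre_i(W)\cup\Pre(V)\big),
\]
where $\mu$ and $\nu$ denote least and greatest fixed points.

Split $X$ into finitely many points and open segments on which $H$ is constant. Call a subset of $X\times Q$ \emph{lower} if, for each state, it meets each segment in an initial part. By~\eqref{eq:absorb}, $\Pre_i(W)$ and $\Pre(W)$ are lower for every $W$. Thus all the fixed points above are lower. A lower set is specified by finitely many real endpoints and Boolean flags. Being the least or greatest lower fixed point is therefore a first-order condition, and quantifier elimination computes the displayed set.
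\end{proof}

With three agents, two can hold a real number while the third moves. The reason is that a strictly decreasing relation between two nondecreasing parameters forces both to stay constant.

\begin{theorem}\label{thm:cyclic}
For cyclic motions of $k$ agents, Problem~\ref{pr:ver} is decidable if and only if $k\le2$. For $k\ge3$ it is undecidable even when the loops and the formula are fixed and only the semi-algebraic regions vary.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:two}, and since extra agents can be left unobserved, it suffices to treat $k=3$.

A \textsc{Fractran} program is a finite list of positive fractions in lowest terms. It repeatedly multiplies a positive integer $n$ by the first fraction that gives an integer, and halts if there is none. Halting is undecidable~\cite{Con}. Multiplying the input by an unused prime ensures that $n\ge2$ throughout. Let $P$ be the product of the denominators. For $0\le e<P$, let $a_e$ be the first fraction whose denominator divides $e$, if one exists. Following~\cite{KPS}, define the partial map
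\[
f(x):=\begin{cases}
1+x+1/x,&0<x<1,\\
(x-1-e)/a_e,&1+e<x<2+e\text{ and }a_e\text{ exists},\\
x-P,&x>P+1.
\end{cases}
\]
The orbit of $1/n$ passes through $1+n+1/n$ to $1+e+1/n$, where $e=n\bmod P$. It continues to $1/(a_en)$ if $a_e$ exists, and stops otherwise. So the orbit is infinite exactly when the program does not halt.

We next make every branch decreasing. For $o\in\{0,1\}$ and $\varepsilon\in\{\pm\}$, choose fractional linear maps $\kappa_{o,\varepsilon}$ over $\Q$ from $(0,\infty)$ onto four disjoint open intervals. Let $\kappa_{o,\varepsilon}$ be increasing for $\varepsilon=+$ and decreasing otherwise, with image in $(\frac o2,\frac{o+1}2)$. Put
\[
F(\kappa_{o,\varepsilon}(x)):=\kappa_{1-o,\varepsilon'}(f(x)),\qquad \varepsilon':=-\varepsilon\operatorname{sign}f'(x),
\]
and let $a:=\kappa_{0,+}(1/n)$ encode the input. The domain of $F$ consists of finitely many disjoint open intervals, and $F$ is strictly decreasing on each.

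Give every agent the loop $r(s)=(s(1-s),s^2(1-s))$. It is injective on $[0,1)$, so semi-algebraic conditions on the parameters define semi-algebraic regions. With indices modulo $3$, let $\mathtt g_i$ assert that $F(s_i)$ is defined and equals $s_{i+1}$. Let $\mathtt{init}$ assert that $s_1=a$. Consider
\[
\psi:=\lozenge\Big(\mathtt{init}\land\mathtt g_1\land\square\bigwedge_{i=1}^3\big(\mathtt g_i\rightarrow\mathtt g_i\,\mathcal U\,(\mathtt g_i\land\mathtt g_{i+1})\big)\Big).
\]
During a time interval on which $\mathtt g_i$ holds, neither $s_i$ nor $s_{i+1}$ passes through $0$. Both are continuous and nondecreasing there, and $s_{i+1}=F(s_i)$, so both are constant. If a trace satisfies $\psi$, the successive until obligations therefore pass the values $a,F(a),F^2(a),\dots$ from agent to agent. Hence the orbit of $a$ is infinite.

Conversely, suppose that this orbit is infinite. Bring agents $1$ and $2$ to $a$ and $F(a)$, and then proceed in stages of unit duration. In stage $t\ge0$, with $i\equiv t+1$, agents $i$ and $i+1$ wait at $F^t(a)$ and $F^{t+1}(a)$. The third agent advances at constant speed until it first reaches $F^{t+2}(a)$. Thus $\mathtt g_i$ holds throughout the stage, and $\mathtt g_{i+1}$ holds only at its end, when the next stage begins. If $\mathtt g_{i+2}$ holds during the stage, its obligation is met at once because $\mathtt g_i$ holds. Each agent's successive resting places alternate between the two halves of the loop, so its motion is cyclic. The signal has finite variability, and its traces satisfy $\psi$.

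Therefore every word in $\Lc$ satisfies $\lnot\psi$ if and only if the program halts.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For independent direct motions along polynomial paths, the single trace of~\cite{SCDS} is replaced by a B\"uchi automaton. It describes the traces exactly, and it can be computed before a specification is chosen. For cyclic motions no such construction is possible with three or more agents, since verification is then undecidable.

The construction terminates by exhaustive search, and we have neither implemented it nor bounded its running time. Finding useful bounds, for instance for a fixed number of agents, is the natural next problem.

\end{document}
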